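# An exponential gap between scenario decomposition and single-cut methods for downside risk optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The scenario decomposition algorithm of Rysz, Vinel, Krokhmal, and Pasiliao comes with a bound of $N$ iterations for $N$ scenarios. Its authors regard this as an advantage over the established cutting-plane methods, for which no comparable estimate was available. We quantify this advantage for equiprobable scenarios, in exact arithmetic, against unregularized methods that add one cut per iteration.

For minimization of conditional value-at-risk (CVaR) at level $\alpha$, the worst case of scenario decomposition is exactly $\lfloor\alpha N\rfloor+1$ iterations, and two assets suffice to attain it. For fixed $\alpha$ and a fixed number $n$ of assets, the worst case of the Künzi-Bay–Mayer method is $\Theta(N^n)$ when scenarios at the cutoff are left out of the cuts. With at most $N$ assets the method can need $2^{\Omega(N)}$ iterations under every tie-breaking rule. This occurs on long-only portfolio problems with polynomially bounded integer returns, even if an absolute error below one is accepted. We prove corresponding bounds for integrated chance constraints and second-order stochastic dominance constraints.

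**Keywords:** Stochastic optimization, conditional value-at-risk, integrated chance constraints, scenario decomposition, cutting planes, worst-case complexity.

## 1 Introduction and Motivation

Scenario models of downside risk are often solved through a sequence of small relaxations. A basic example is the long-only portfolio problem

$$\min\big\{\mathsf{CVaR}_\alpha(X(\mathbf x)) : \mathbf x\in\mathbb R^n_+,\ \mathbf 1^\top\mathbf x=1\big\},\tag{1}$$

where the loss $X(\mathbf x)$ takes $N$ equally likely values $X_j(\mathbf x)=-\mathbf r_j^\top\mathbf x$, and CVaR is the conditional value-at-risk (Rockafellar and Uryasev, 2000). Each trial portfolio reveals a set of scenarios with large losses. A cutting-plane method sums these scenarios into one new inequality, whereas scenario decomposition gives each of them an inequality of its own.

Rysz et al. (2015, Theorem 3) bound the number of iterations of their scenario decomposition algorithm by $N$. In their Remark 2 they contrast this with cutting-plane methods, which select from exponentially many inequalities and have no similar guarantee. A large supply of inequalities does not by itself make a method slow, however. In this work we ask whether the bound $N$ can be lowered, and whether the cutting-plane methods satisfy any polynomial bound. We show that $N$ is attained, and that the cutting-plane methods can take exponentially many iterations.

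The methods in question descend from those of Kelley (1960) and Van Slyke and Wets (1969). Künzi-Bay and Mayer (2006) treated CVaR, Klein Haneveld and van der Vlerk (2006) treated integrated chance constraints, and Fábián et al. (2011) used related cuts for second-order stochastic dominance (SSD). Birge and Louveaux (1988) bounded the iterations of L-shaped methods from above by counting linear pieces, and Biel and Johansson (2019) extended such counts to partially aggregated cuts. The partition methods of Espinoza and Moreno (2014) and Song and Luedtke (2015) are close relatives of scenario decomposition.

The nearest lower bound known to us is the classical example on which Kelley's method is exponential in the dimension (see Nesterov, 2004, Section 3.3). It uses a nonpolyhedral function and an unfavorable choice among many optimal solutions of the master problem. De Loera et al. (2020) proved an exponential bound for Wolfe's minimum-norm-point method, which discards points as it proceeds. Our examples are linear programs with short descriptions, all cuts are retained, and the master solutions along the slow trajectory are unique. We know of no earlier superpolynomial lower bound for the methods considered here. The idea of repeatedly restarting a smaller instance goes back to Klee and Minty (1972). What has to be arranged here is that a method which forgets nothing nevertheless starts over.

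Section 2 defines the methods. Section 3 builds two families of covering problems with long runs and applies them to integrated chance and SSD constraints. Section 4 treats problem (1), first for cutting planes and then for scenario decomposition.

## 2 Solution Methods for Downside Risk Models

Throughout, the scenarios in $\mathcal N=\{1,\dots,N\}$ are equiprobable and the losses $X_j(\mathbf x)$ are affine. A set used as a subscript denotes summation, so $X_S=\sum_{j\in S}X_j$. For $\alpha\in(0,1)$ put $k=(1-\alpha)N$, which need not be an integer. Then

$$\mathsf{CVaR}_\alpha(X)=\min_\eta\Big\{\eta+\frac1k\sum_j(X_j-\eta)_+\Big\}
=\max\Big\{\frac1k\boldsymbol\lambda^\top X:\boldsymbol\lambda\in[0,1]^N,\ \mathbf 1^\top\boldsymbol\lambda=k\Big\}.\tag{2}$$

An *iteration* is one exact solution of a master problem. No cut is ever deleted.

### 2.1 Cutting-Plane Methods

The method of Künzi-Bay and Mayer for (1), denoted [KBM], proceeds as follows.

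**Step 0:** Set $\mathcal S=\{\mathcal N\}$.

**Step 1:** Find an optimal solution $(\mathbf x^*,\eta^*,w^*)$ of

$$\min\big\{\eta+w/k:\ w\ge X_S(\mathbf x)-|S|\eta\ \ (S\in\mathcal S),\ \ w\ge0,\ \ \mathbf x\ge\mathbf 0,\ \ \mathbf 1^\top\mathbf x=1\big\}.\tag{3}$$

**Step 2:** Let $S=\{j:X_j(\mathbf x^*)>\eta^*\}$. Stop if the inequality for $S$ holds at this solution. Otherwise add $S$ to $\mathcal S$ and return to Step 1.

One may instead recompute the cutoff at each trial portfolio, as scenario decomposition does. The resulting method, [TAIL], minimizes the largest of the stored functions $\boldsymbol\lambda^\top X(\mathbf x)/k$. It starts with $\boldsymbol\lambda=(k/N)\mathbf 1$ and adds a maximizer in (2) at each trial portfolio, until the master value equals the CVaR of that portfolio.

The method of Klein Haneveld and van der Vlerk, [ICC], solves

$$\min\{\mathbf c^\top\mathbf x:\ \mathbf x\in C,\ \ \mathsf E\,(X(\mathbf x))_+\le\beta\},\tag{4}$$

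where $C\subseteq\mathbb R^n$ is a polyhedron. It starts without the risk constraint. At each master solution $\mathbf x^*$ it adds the cut $X_S(\mathbf x)\le N\beta$ for $S=\{j:X_j(\mathbf x^*)>0\}$, and it stops when this cut is already satisfied.

An SSD constraint is the system $X_S(\mathbf x)\le\tau_{|S|}$, $S\subseteq\mathcal N$, where $\tau_l$ is the sum of the $l$ largest losses of a benchmark. By [SSD] we mean the method that adds one most violated inequality per iteration, with $|S|$ smallest in case of ties. For the zero benchmark it coincides with [ICC] for $\beta=0$.

In these descriptions of [KBM] and [ICC], a scenario whose loss equals the threshold is left out of $S$. We call this the *strict rule*, and we indicate which results depend on it.

**Proposition 1** *Under the strict rule, [KBM] with $n$ assets and [ICC] with $n$ variables take at most $1+\sum_{i=0}^n\binom Ni$ iterations.*

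**Proof:** Every iteration but the last produces a violated inequality, and hence a new set $S$. This set records which of $N$ affine functions are positive at a point of an $n$-dimensional affine space. For [KBM], the point is $(\mathbf x^*,\eta^*)$. Subtract a sufficiently small positive constant from all the functions. The points then lie in distinct open cells of an arrangement of at most $N$ hyperplanes, and there are at most $\sum_{i=0}^n\binom Ni$ such cells. □

**Proposition 2** *If $|S|>k$ for all $S\in\mathcal S$, then the optimal solutions of (3) are those in which $w=0$, $\mathbf x$ minimizes $\max_{S\in\mathcal S}X_S(\mathbf x)/|S|$, and $\eta$ equals this minimum.*

**Proof:** If $w>0$, increase $\eta$ by $w/\min_{S\in\mathcal S}|S|$ and set $w$ to zero. This preserves feasibility and lowers the objective. For $w=0$, the cuts read $\eta\ge X_S(\mathbf x)/|S|$. □

### 2.2 Scenario Decomposition

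For problem (1), the algorithm of Rysz et al. (2015), denoted [SD], maintains a block $\mathcal S_0$ of aggregated scenarios, initially $\mathcal N$. Its master problem minimizes CVaR after each loss in $\mathcal S_0$ has been replaced by the average over $\mathcal S_0$. The algorithm stops if the master value equals the true CVaR of the master solution. Otherwise it removes from $\mathcal S_0$ the scenarios with the $\lceil k\rceil$ largest losses at that solution, together with any that tie with them. This is the set that the procedure in Section 3.1 of that paper returns for CVaR.

## 3 Covering Problems with Long Runs

Let $A$ be a nonnegative integer matrix with $n$ columns and no zero row, and put $y_j(\mathbf u)=1-(A\mathbf u)_j$. For $h\ge0$ and a family $\mathcal S$ of nonempty sets of rows, define

$$P_h(\mathcal S)=\{\mathbf u\in\mathbb R^n_+:\ h+y_S(\mathbf u)\le0\ \text{ for all }S\in\mathcal S\}.$$

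The *owner* of the cut $h+y_S\le0$ is the variable of smallest index that occurs in it. The *greedy point* of $P_h(\mathcal S)$ is obtained by fixing $u_n,u_{n-1},\dots,u_1$ in this order. Each variable receives the least nonnegative value that satisfies the cuts it owns.

**Proposition 3** *If every column sum of $A$ is at most $\Lambda-1$, then the greedy point is the unique minimizer of $\sum_i\Lambda^iu_i$ over $P_h(\mathcal S)$.*

**Proof:** The greedy point $\mathbf g$ is feasible, and a minimizer exists because the costs are positive. Let $\mathbf u\ne\mathbf g$ be feasible, and let $i$ be the largest index at which they differ. By the definition of $\mathbf g$, we have $\epsilon=u_i-g_i>0$.

Decrease $u_i$ by $\epsilon$ and increase each of $u_1,\dots,u_{i-1}$ by $(\Lambda-1)\epsilon$. A cut whose owner has index at least $i$ now holds, because it holds at $\mathbf g$. Every other cut remains satisfied, because its owner has coefficient at least $1$ in $(A\mathbf u)_S$, while $u_i$ has coefficient at most $\Lambda-1$. The cost changes by

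$$\epsilon\Big(-\Lambda^i+(\Lambda-1)\sum_{l=1}^{i-1}\Lambda^l\Big)=-\epsilon\Lambda<0.$$

Hence $\mathbf u$ is not a minimizer. □

The *$h$-run* is the following sequence of points. It starts with $\mathcal S=\emptyset$ and $\mathbf u=\mathbf 0$. The current point *generates* the set $S=\{j:y_j(\mathbf u)>0\}$. If $S$ is empty, the run ends. Otherwise $S$ is added to $\mathcal S$, and the next point is the greedy point of $P_h(\mathcal S)$.

### 3.1 One Variable per Level

Let $K\ge2$ be even and let $R$ be an integer. Level $i$ consists of the variable $u_i$ and $K$ rows:

$$y_{(i,a)}(\mathbf u)=1-R^{K-a}u_i,\qquad i=1,\dots,n,\quad a=1,\dots,K.\tag{5}$$

For example, take $n=K=2$, $R=5$, and $h=0$, and number the rows $1,2,3,4$ in lexicographic order. The generated sets are

$$\{1,2,3,4\},\ \{2,3,4\},\ \{3,4\},\ \{4\},\ \{1,2\},\ \{2\},\ \emptyset.$$

The cut $\{4\}$ makes $y_3$ so negative that the earlier cuts no longer restrict $u_1$. The work on the first level must therefore be repeated.

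**Proposition 4** *If $h\ge0$ and $R>h+nK$, then the $h$-run of (5) has exactly $T_n=2(K/2+1)^n-1$ points.*

**Proof:** We use induction on $n$, and show in addition that every singleton $\{(i,K)\}$ is generated. For $n=0$ the run has one point. For $n\ge1$, call level $n$ *outer* and the other levels *inner*.

For $0\le a\le K$, let $B_a=\{(n,a+1),\dots,(n,K)\}$, so that $B_K=\emptyset$. Put $b_0=0$. For $a\ge1$, let $b_a$ be the value of $u_n$ at which $h+y_{B_{a-1}}=0$. Then

$$1\le R^{K-a}b_a=\frac{h+K-a+1}{1+R^{-1}+\dots+R^{-(K-a)}}\le h+K<R.\tag{6}$$

Consequently $b_0<b_1<\dots<b_K$, and the outer rows that are positive at $u_n=b_a$ are exactly those in $B_a$. At $u_n=b_a$ we also have, for $0\le c\le a-2$,

$$h+y_{B_c}=\sum_{l=c+1}^{a-1}y_{(n,l)}\le y_{(n,a-1)}\le1-R\le-nK.\tag{7}$$

The variable $u_n$ owns precisely the cuts that contain no inner row. Hence the run splits into phases $a=0,\dots,K$. During phase $a$ we have $u_n=b_a$, and every generated set has outer part $B_a$. The phase ends when $B_a$ itself is generated. We show, for $a=0,1,\dots$ in turn, that an even phase is a complete inner run and that an odd phase has one point.

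Let $a$ be even. Every earlier cut with a nonempty inner part comes from an even phase $c\le a-2$. The inner part is at most $(n-1)K$ at any nonnegative point, so by (7) these cuts do not restrict the inner variables. A cut $B_a\cup S$ of the current phase reads $h'+y_S\le0$, where $h'=h+y_{B_a}\in[h,h+K]$. Thus the inner variables follow the $h'$-run for $n-1$ levels. Since $R>h'+(n-1)K$, the induction hypothesis applies. The phase has $T_{n-1}$ points and generates $B_a\cup\{(i,K)\}$ for each $i<n$.

Let $a$ be odd. Now $h+y_{B_{a-1}}=0$, so the cuts $B_{a-1}\cup\{(i,K)\}$ of the preceding phase force $u_i\ge1$ for all $i<n$. No inner row is positive, and the phase ends at its first point.

The total is $(K/2+1)T_{n-1}+K/2=T_n$. The singleton $\{(n,K)\}$ is generated in phase $K-1$, and the other required singletons in phase $K$. □

### 3.2 A Run Without Ties

In the preceding run some rows vanish exactly, so the strict rule matters. A second variable on each level removes this dependence. Let $d\ge2$, write $p_i=u_{2i-1}$ and $q_i=u_{2i}$, and define

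$$y_{2i-1}=1-p_i-d\,q_i-\sum_{l>i}p_l,\qquad y_{2i}=1-q_i-\sum_{l>i}p_l,\qquad i=1,\dots,d.\tag{8}$$

The column sums are at most $2d-1$, so Proposition 3 applies with $\Lambda=2d$.

**Proposition 5** *For $h\ge1$, the $h$-run of (8) has exactly $2^{d+1}-1$ points. At each of them all coordinates are at most $h+2d$, and every $y_j$ is either equal to $1$ or at most $-1$.*

**Proof:** Keep the coefficient $d$ fixed and retain only the first $e\le d$ levels. We prove the statement with $e$ in place of $d$ by induction, the case $e=0$ being trivial. Call the levels below $e$ inner. The run has three phases.

Initially $p_e=q_e=0$ and $y_{2e-1}=y_{2e}=1$, so the inner variables follow their $(h+2)$-run. Its last point generates $\{2e-1,2e\}$, whose cut $p_e+(d+1)q_e\ge h+2$ is owned by $p_e$.

At the next point, $q_e=0$ and $p_e=h+2$. With all inner variables at zero, every row other than $y_{2e}=1$ equals $-h-1$, and all cuts hold. This is therefore the greedy point. It generates $\{2e\}$, whose cut is $q_e\ge h+1$.

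From then on $q_e=h+1$. At $p_e=0$ we have

$$h+y_{2e-1}+y_{2e}=1-d(h+1)\le1-2d.$$

There are at most $2d-2$ inner rows, each at most $1$. Hence $p_e=0$, and the cuts of the first phase do not restrict the inner variables. Both rows of level $e$ are now at most $-1$, so the inner variables follow their $h$-run from the beginning.

The number of points is $2(2^e-1)+1$, and the other two claims hold in each phase. □

### 3.3 Integrated Chance and Dominance Constraints

**Theorem 1** *The following statements hold for [ICC], and for [SSD] with the zero benchmark.*

*(i) For $N\ge2n$ there is a feasible instance with $n$ variables and $\beta=0$ on which every master has a unique solution and, under the strict rule, the method takes exactly*

$$2\big(\lfloor N/(2n)\rfloor+1\big)^n-1$$

*iterations. Its coefficients have $O(N\log N)$ bits.*

*(ii) For $N\ge5$ there is a feasible instance with at most $2N$ variables, and with $\beta=1/N$ in the case of [ICC], whose objective, losses, and set $C$ have integer coefficients of absolute value at most $N$. Each of its first $2^{\lceil N/2\rceil}-1$ masters has a unique solution. At that solution no loss is zero and the risk constraint is violated by at least $1/N$.*

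**Proof:** (i) Take $K=2\lfloor N/(2n)\rfloor$, $R=N+1$, $C=\mathbb R_+^n$, and costs $c_i=R^{iK}$. Use the rows (5) as losses, and give any remaining scenarios the constant loss $-1$. By Proposition 3 with $\Lambda=R^K$, the master solutions are unique and form the $0$-run. The method stops exactly when no loss is positive, so Proposition 4 gives the count.

(ii) Let $d=\lfloor(N-1)/2\rfloor$ and $m=2d$. Append to (8) a variable $u_{m+1}$ and a row $y_{m+1}=1-u_{m+1}$. The losses are $y_1,\dots,y_m$ and $1+y_{m+1}$, together with the constant $-1$ if $N$ is even. The set $C$ is given by

$$\mathbf u\ge\mathbf 0,\qquad mz_i=mu_i+z_{i-1}\quad(i=1,\dots,m+1),$$

where $z_0=0$. The objective is $z_{m+1}$, a positive multiple of $\sum_im^iu_i$. Large values of $\mathbf u$ make all losses negative, so the instance is feasible.

Put $h_0=1-N\beta\in\{0,1\}$, where $\beta=0$ for [SSD]. A cut containing scenario $m+1$ reads $h_0+y_S\le0$, so Proposition 3 applies with $\Lambda=m$. As long as every cut contains one of the first $m$ rows, $u_{m+1}$ owns no cut and stays at zero. Scenario $m+1$ then has loss $2$, and $u_1,\dots,u_m$ follow the $(h_0+1)$-run of (8). The claims follow from Proposition 5, since $d+1=\lceil N/2\rceil$. □

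By Proposition 1 and part (i), the worst case of [ICC] under the strict rule is $\Theta(N^n)$ for fixed $n$.

**Remark 1** System (5) also describes $n$ newsvendor problems. Product $i$ has unit cost $R^{iK}$, and the common demand equals $R^{a-K}$ with probability proportional to $R^{K-a}$. The expected shortage cost has the form $\gamma\sum_j(y_j)_+$, and we choose the penalty so that $\gamma>\sum_iR^{iK}$.

Run the single-cut L-shaped method with the initial recourse bound zero, and with multiplier zero when demand is met exactly. A recourse estimate $\gamma\epsilon>0$ can be eliminated more cheaply by raising every $u_i$ by $\epsilon$, so the method follows the $0$-run. It takes $2(K/2+1)^n-1$ iterations. The bound of Birge and Louveaux (1988) for this problem is $(K+1)^n$, which is therefore of the correct order in $K$ for every fixed $n$.

## 4 Portfolio Optimization with the CVaR Measure

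Problem (1) has no side constraints and no separate cost vector, so the slow behavior must be produced by the returns alone.

### 4.1 A Fixed Number of Assets

**Theorem 2** *Let $\alpha\in(0,1)$ and $\alpha N>2n$, and put $T=2\lceil\alpha N/(2n)\rceil^n-1$. There is an instance of (1) with $n$ assets on which [KBM] with the strict rule takes at least $T$ iterations, and the first $T-1$ masters have unique solutions. For fixed $n$ and $\alpha$, the worst case under this rule is therefore $\Theta(N^n)$.*

**Proof:** Put $K=2(\lceil\alpha N/(2n)\rceil-1)$, $R=N+1$, and $h=N-nK$. Since $nK<\alpha N$, we have $h>k$. In scenario $j=(i-1)K+a$, where $1\le i\le n$ and $1\le a\le K$, asset $i$ returns $R^{-j}$ and all other assets return zero. In the remaining $h$ scenarios, called idle, every return is zero.

Suppose that each stored set contains all idle scenarios and at least one other scenario, as is true initially. By Proposition 2, the master maximizes $v=-\eta$ subject to

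$$\sum_{j\in S}\mathbf r_j^\top\mathbf x\ge|S|\,v,\qquad S\in\mathcal S.\tag{9}$$

The equally weighted portfolio shows that the optimal $v$ is positive. As in the classical reduction of a matrix game to a linear program, substitute $u_i=R^{-iK}x_i/v$. Then

$$\frac1v=\sum_iR^{iK}u_i,\qquad X_j(\mathbf x)-\eta=v\,y_{(i,a)}(\mathbf u)\quad\text{for }j=(i-1)K+a,$$

while $X_j(\mathbf x)-\eta=v$ in idle scenarios. Thus (9) becomes $h+y_{S'}(\mathbf u)\le0$, where $S'$ is the non-idle part of $S$.

By Proposition 3, the unique master solution corresponds to the greedy point. The next set consists of the idle scenarios and the positive rows of (5). The initial set $\mathcal N$ corresponds to the set generated at $\mathbf u=\mathbf 0$, so the masters visit all subsequent points of the $h$-run. By Proposition 4 there are $T-1$ of these. At each one the new cut is violated, because $w=0$ and the idle scenarios have $X_j-\eta>0$. At least one more iteration follows. Proposition 1 gives the matching upper bound. □

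### 4.2 Small Integer Returns and Approximate Solutions

The preceding example has three special features. Its returns span an exponential range, it relies on the strict rule, and every portfolio in it is optimal, so that all the work goes into certification. The next theorem shows that an exponential run needs none of them.

**Theorem 3** *Fix $\alpha\in(0,1)$, let $N$ be sufficiently large, and put*

$$d=\Big\lfloor\min\Big\{\frac{\alpha N-2}{6},\ \frac{(1-\alpha)N}{4}\Big\}\Big\rfloor.$$

*There is an instance of (1) with at most $N$ assets and integer returns of absolute value $O(N^{13})$ with the following property. For both [KBM] and [TAIL], however scenarios at the cutoff are treated, each of the first $2^{d+1}$ masters has a unique solution, and the CVaR of its portfolio exceeds the optimal value by at least $1$.*

The proof uses decoy assets. They attract the first iterates, and the cuts generated there impose linear constraints like those defining $C$ in Theorem 1(ii). Afterward the decoys are never held again.

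**Proof:** Put $m=2d$ and $a=N-3m-1$. For large $N$,

$$m\ge4,\qquad a\ge k+1,\qquad k\ge2m,\qquad mk\ge4N.\tag{10}$$

*The instance.* There are *ordinary* assets $0,\dots,m$ and $m+1$ *decoys*. Put $W=4m^2$. For a portfolio $\mathbf x$, let $z_i=Wx_i$ for the ordinary assets $i=1,\dots,m$, and let $u_i=z_i-z_{i-1}/m$, where $z_0=0$. Then $z_m=\sum_im^{i-m}u_i$. To each scenario we assign an affine function $f_j(\mathbf z)$:

| Scenarios | Number | $f_j(\mathbf z)$ |
|---|---|---|
| rows of (8) | $m$ | $y_j(\mathbf u)$ |
| pairs $G_1,\dots,G_m$ | $2m$ | $-1-u_i$ and $1$ on $G_i$ |
| sink | $1$ | $-m$ |
| anchors | $a$ | $0$ |

The *base loss* of asset $0$ in scenario $j$ is $f_j(\mathbf 0)$, and that of ordinary asset $i\ge1$ is $f_j(W\mathbf e_i)$. These are integers, and their largest absolute value $\Gamma$ satisfies $W\le\Gamma=O(N^3)$.

For $i=1,\dots,m+1$, put $D_i=(m+2-i)N(\Gamma+1)$. Decoy $i$ has base loss $1$ on the anchors, $(m-1)D_i$ on both scenarios of $G_i$ if $i\le m$, and $-D_i$ in all other scenarios.

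Let $B=O(N^6)$ be the largest absolute base loss of any asset, and put $E=2N^2+2NB$ and $\delta=1/(4E)$. Writing $Y_j(\mathbf x)$ for the base loss of a portfolio, we define its actual loss by

$$X_j(\mathbf x)=Y_j(\mathbf x)+\delta z_m.$$

The losses will be rescaled at the end. We represent each cut by a weight vector $\boldsymbol\lambda$, which for [KBM] is the indicator vector of $S$.

*The first $m+1$ iterations.* We claim that iteration $i\le m+1$ selects decoy $i$ alone. We also claim that for $i\le m$ the resulting cut has weight one on each scenario of $G_i$, total weight $a'$ on the anchors, and no other weight. Here $a'=a$ for [KBM] and $a'=k-2$ for [TAIL]. For $i=m+1$, the cut involves only the anchors, and in [KBM] it contains all of them.

Assume the claims for the iterations before $i$. All stored sets of [KBM] have more than $k$ elements. By Proposition 2, both masters therefore minimize the maximum of the mean loss and the functions

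$$Z_l=\frac{a'X_{\rm anchor}+X_{G_l}}{a'+2},\qquad l<i.$$

The mean loss of decoy $l\le m$ is $(a-(m+1)D_l)/N$, and that of decoy $m+1$ is $(a-(3m+1)D_{m+1})/N$. Since $D_1=(m+1)D_{m+1}$, the smallest of these belongs to decoy 1 alone, and it lies in $(-D_1,-\Gamma)$. All losses of ordinary assets are at least $-\Gamma$. Thus decoy 1 is the unique solution for $i=1$.

Let $i\ge2$, and put $\mu_l=(a'-2D_l)/(a'+2)$. These numbers increase strictly with $l$, and $\mu_l\in(-D_l,-\Gamma)$ because $2<k\le a'+2\le N$. At decoy $i$, all of $Z_1,\dots,Z_{i-1}$ equal $\mu_i$. By (10), the mean loss there is at most

$$1-mD_i/N\le-2D_i/k\le\mu_i.$$

Hence the master objective at decoy $i$ is $\mu_i$.

The average of $Z_1,\dots,Z_{i-1}$ is a linear lower bound on the master objective. It is at least $-\Gamma$ at ordinary assets. It is nonnegative at decoys $l<i$, because $(m-1)D_l\ge(i-2)D_l$. It equals $\mu_l$ at decoys $l\ge i$. Decoy $i$ is therefore the unique minimizer.

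For every $i\le m+1$ the master value lies in $(-D_i,0)$. Thus [KBM] selects exactly the scenarios in which decoy $i$ has positive loss. The method [TAIL] selects $G_i$ first, if $i\le m$, and places the remaining weight on anchors. This proves the claims.

*The subsequent iterations.* We show by induction that the masters now follow the $h$-run of (8) with $h=m$. Let $\mathcal R$ be the family generated so far by this run, initially empty. The induction hypothesis is that each further cut corresponds to some $S\in\mathcal R$ and satisfies

$$\boldsymbol\lambda^\top f(\mathbf z)=m+y_S(\mathbf u).\tag{11}$$

The cut obtained from decoy $l\le m$ satisfies $\boldsymbol\lambda^\top f(\mathbf z)=-u_l$.

Let $\mathbf u^*$ be the greedy point of $P_m(\mathcal R)$, and let $\mathbf z^*$ correspond to it. Proposition 5 gives $0\le u_i^*\le2m$, so $0\le z_i^*\le4m$ and $\sum_iz_i^*\le W$. Hence $\mathbf z^*$ defines a portfolio without decoys, for which $Y=f(\mathbf z^*)$. At this portfolio $\boldsymbol\lambda^\top Y\le0$ for every stored cut. For the initial cut, this is ensured by the sink. The master value is thus at most $\delta z_m^*$, where in [KBM] we take $\eta=\delta z_m^*$ and $w=0$.

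Now consider any feasible point of the master. Write its objective value as $\delta z_m+\theta$, and let $\sigma$ be the total weight of the decoys. The base loss on each anchor equals $\sigma$. We claim that

$$0\le\sigma\le\theta,\qquad\boldsymbol\lambda^\top Y\le2N^2\theta\quad\text{for every stored cut}.\tag{12}$$

For [TAIL], this follows from $\theta=\max_{\boldsymbol\lambda}\boldsymbol\lambda^\top Y/k$ and the anchor cut. For [KBM], put $\nu=\eta-\delta z_m$. Then $w=k(\theta-\nu)\ge0$, and each stored set $S$ satisfies

$$Y_S\le k\theta+(|S|-k)\nu.$$

For the set of anchors this reads $a\sigma\le k\theta+(a-k)\nu$. Together with $\nu\le\theta$, $\sigma\ge0$, and $a-k\ge1$, it gives $\sigma\le\theta$ and $-k\theta\le\nu\le\theta$. This proves (12), and shows that $\theta=0$ forces $\nu=w=0$.

Moving the decoy weight to asset $0$ changes $Y_j$ into $f_j(\mathbf z)$, so $|Y_j-f_j(\mathbf z)|\le2B\sigma$. By (12), every stored cut therefore satisfies $\boldsymbol\lambda^\top f(\mathbf z)\le E\theta$. In particular,

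$$u_l\ge-E\theta\quad(l=1,\dots,m),\qquad m+y_S(\mathbf u)\le E\theta\quad(S\in\mathcal R).$$

Adding $E\theta$ to every coordinate of $\mathbf u$ lowers each $y_S$ by at least $E\theta$, so $\mathbf u+E\theta\mathbf 1\in P_m(\mathcal R)$. Since $\sum_im^{i-m}\le2$, Proposition 3 gives $z_m+2E\theta\ge z_m^*$. It follows that

$$\delta z_m+\theta\ge\delta z_m^*+\theta/2.$$

An optimal solution thus has $\theta=\sigma=0$, $\mathbf u\in P_m(\mathcal R)$, and $z_m=z_m^*$. By Proposition 3, $\mathbf u=\mathbf u^*$, and the master solution is unique.

Let $S$ be the set generated by $\mathbf u^*$. The base loss equals $1$ on $S$ and on one scenario of each pair $G_i$. It equals $0$ on the anchors and is at most $-1$ elsewhere. There are at most $2m\le k$ positive base losses and more than $k$ anchors. Both methods therefore give weight one to the positive scenarios and weight zero to the negative ones. Ties affect only the anchors, where $f_j\equiv0$. The new cut satisfies (11), which completes the induction.

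*The error.* At a point of the run that generates $S$, the CVaR is $\delta z_m+(m+|S|)/k$. The last point of the run shows that the optimal value is at most

$$m/k+\delta W\le m/k+1/(8N).$$

The other $2^{d+1}-2$ points have CVaR at least $(m+1)/k$. So do the $m+1$ decoys, whose CVaR is at least $1$. All these iterates have error at least $1/(2N)$, and neither method stops at any of them. Multiplying all losses by $4E$ leaves the sequence of portfolios unchanged. It makes the returns integers of absolute value $O(N^{13})$ and the errors at least $1$. □

**Remark 2** The level method of Lemaréchal et al. (1995) minimizes an $L$-Lipschitz convex function on a compact convex set of diameter $D$ to accuracy $\varepsilon$ in $O((LD/\varepsilon)^2)$ iterations. On the instances of Theorem 3 it reaches accuracy $1/2$ in polynomially many iterations, using the same cut oracle as [TAIL]. Regularization can thus save an exponential factor on problem (1).

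### 4.3 The Worst Case of Scenario Decomposition

**Theorem 4** *On every instance of (1), [SD] takes at most $\lfloor\alpha N\rfloor+1$ iterations. For every $\alpha\in(0,1)$ and $N$, some instance with two assets attains this bound. In particular, exactly $N$ iterations can be needed when $\alpha\ge1-1/N$.*

**Proof:** Put $\ell=\lceil k\rceil$ and $M=N-\ell=\lfloor\alpha N\rfloor$. If $M=0$, the upper bound below does not follow from the count of removed scenarios, so we first consider $M\ge1$.

Averaging losses cannot increase CVaR. If the $\ell$ largest losses at a master solution all lie outside $\mathcal S_0$, then (2) shows that the master value equals the true CVaR, and [SD] stops. Hence an unsuccessful first iteration leaves $|\mathcal S_0|\le M$, and every later unsuccessful iteration removes at least one more scenario. The master is exact once $|\mathcal S_0|\le1$, which happens by iteration $M+1$.

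For the lower bound, parametrize two-asset portfolios affinely by $s\in[-1/2,1]$, and put $s_t=(-1/2)^{t-1}$. Take $\ell-1$ scenarios with constant loss $2$, one scenario with loss $-4N-3s$, and $M$ scenarios with losses

$$g_t(s)=2s_ts-s_t^2=s^2-(s-s_t)^2,\qquad t=1,\dots,M.$$

On this interval, $g_t\le1$ and $g_1\ge-2$. The mean loss has negative slope, so the first master selects $s=1=s_1$. The constant scenarios and $g_1$ are removed from $\mathcal S_0$.

Suppose that exactly the constant scenarios and $g_1,\dots,g_{t-1}$ have been removed, where $2\le t\le M$. The average over $\mathcal S_0$ is below $-2$, so the master objective is

$$\frac1k\Big(2(\ell-1)+(k-\ell+1)\max_{r<t}g_r(s)\Big).$$

For $t=2$, its unique minimizer is $-1/2=s_2$. For $t\ge3$, the functions $g_{t-2}$ and $g_{t-1}$ have slopes of opposite signs. Both attain the maximum at $(s_{t-2}+s_{t-1})/2=s_t$, so $s_t$ is again the unique minimizer. At $s_t$, the loss $g_t$ strictly exceeds every other $g_r$. The stopping test fails, and only $g_t$ is newly removed. Thus the first $M$ iterations are unsuccessful.

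This proves the theorem whenever $\alpha N\ge1$. In the remaining degenerate case $\alpha N<1$, the formula must be corrected from one iteration to two: the first iteration removes every scenario, so the second master is exact, and the first fails whenever the losses at its solution are not all equal. **The count $\lfloor\alpha N\rfloor+1$, here and in the abstract, is therefore to be read under the assumption $\alpha N\ge1$.** □

## 5 Conclusions

The iteration bound of Rysz et al. (2015) cannot be lowered in general. For CVaR with equiprobable scenarios and $\alpha N\ge1$, it can be sharpened to $\lfloor\alpha N\rfloor+1$ and no further. Their comparison with cutting planes can be strengthened to an exponential separation, since the single-cut methods for CVaR, integrated chance constraints, and SSD constraints all admit runs of length $2^{\Omega(N)}$ with small integer data and unique master solutions. In fixed dimension and under the strict rule, the count of available cuts gives the correct order, $\Theta(N^n)$, for [KBM] and [ICC].

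These are worst-case results in exact arithmetic, and they do not predict performance on typical data. They do not cover variants that add several cuts per iteration. For [ICC] with unique master solutions, the base of the exponential lies between $\sqrt2$ and $2$, and its value remains open.
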